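# Canonical Logic Programs of Polynomial Size Need Almost Linearly Many Auxiliary Variables to Represent Propositional Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Canonical programs* (CP) are normal logic programs with the connective *not not*; they have neither disjunction nor aggregates. A *propositional formula* (PF) of size $n$ has a canonical program of linear size with $n$ auxiliary variables. We prove that this number is nearly optimal. There are formulas of size $n$ for which canonical programs of polynomial size need $n^{1-o(1)}$ auxiliary variables. For each fixed $0<\varepsilon<1$, there are formulas of size $n$ for which canonical programs with at most $n^{1-\varepsilon}$ auxiliary variables need $n^{\Omega(\log n/\log\log n)}$ rules. The formulas are systems of parity constraints, obtained by a probabilistic construction. The bounds are unconditional and allow arbitrary loops. Assuming $\mathsf P\nsubseteq\mathsf{NC^1/poly}$, it follows that CP and PF are succinctly incomparable even when programs may use $n^{1-\varepsilon}$ new variables. The main tool is a sparsification lemma for derivations in negation-free programs with short bodies.

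## 1 Introduction

Answer set programming [4] and propositional satisfiability are two ways of describing a set of truth assignments. Following Gogic, Kautz, Papadimitriou and Selman [5], one compares such formalisms by the sizes of their descriptions. Lifschitz and Razborov [10] proved that some normal programs have no equivalent formulas of polynomial size, assuming $\mathsf P\nsubseteq\mathsf{NC^1/poly}$. Shen and Zhao [16, 17] took up the converse question for canonical programs and put forward PARITY as a separating problem. We do not use their lower bound (see Section 5.3).

These comparisons forbid new variables, whereas translations in practice introduce them freely. Tseitin's method [19] turns any formula into a linear size program by spending one new variable per connective. So the question behind the comparison is quantitative: *how many auxiliary variables are needed to translate PF into CP in polynomial size?*

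We determine the answer up to a factor $n^{o(1)}$. Theorem 4.1 states that for all $m\ge n\ge4$ there is a formula of size at most $n$ for which every canonical program with at most $m$ rules needs at least
$$\left\lfloor n\big/2^{c\sqrt{\log m\,\log\log m}}\right\rfloor$$
auxiliary variables, where $c$ is an absolute constant. We ask only that the answer sets project onto the models of the formula. The translation need not be modular, one-to-one or efficiently computable. The hard formulas are not explicit, and the theorem is informative for $m$ up to $n^{\Theta(\log n/\log\log n)}$.

The closest earlier result concerns CNFs: a polynomial size CNF for PARITY needs $\Omega(n/\log n)$ auxiliary variables [2, 15]. Such bounds do not carry over to programs. Through its loops, a program can use the true *visible* variables as working memory (Example 2.1), so it may run a long computation with no auxiliary variable at all.

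Our proof leaves the loops in place. We consider sparse inputs, on which only rules with short positive bodies matter, and restrict the program until it behaves like a negation-free program. We then show that a near-linear number of its rules already accepts exponentially many inputs. These inputs form a large set with a short description. A random system of parity constraints has no such set among its solutions.

The reduction in the number of rules is the main new step. It is an analogue for *derivability* of the sparsification lemma that Impagliazzo, Paturi and Zane [8] proved for *satisfiability*. The plan of sparsifying and then counting also comes from [8], and it is combined with random restrictions in the recent depth-three lower bound [14].

Section 2 fixes the definitions. Section 3 proves the sparsification lemma and collects two facts on restrictions. Section 4 simplifies an arbitrary program and derives the main theorem. Section 5 gives further consequences, and Section 6 concludes.

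## 2 Background

Logarithms are to base 2.

### 2.1 Canonical Programs

We use the notation of [11, 16]. A *canonical rule* has the form $H\leftarrow B$. Its *head* $H$ is a variable or $\bot$. Its *body* $B$ is a finite set of elements $x$, $not\ x$ and $not\ not\ x$. The *positive body* $var(B)$ consists of the elements of the first kind. A *canonical program* $\Pi$ is a finite set of rules, and its *size* is the number of rules.

A set of variables $I$ satisfies $x$ and $not\ not\ x$ if $x\in I$, and it satisfies $not\ x$ otherwise. It never satisfies $\bot$. It is *closed* under $\Pi$ if it satisfies the head of every rule whose body it satisfies.

A program is *basic* if it contains neither $not$ nor $\bot$. For a basic program $P$ and a set of variables $G$, let $Cn(P,G)$ be the least superset of $G$ closed under $P$.

The *reduct* $\Pi^I$ contains $x\leftarrow var(B)$ for each rule $x\leftarrow B$ of $\Pi$ with a variable as head such that $I$ satisfies $B\setminus var(B)$. The set $I$ is an *answer set* if it is closed under $\Pi$ and equals $Cn(\Pi^I,\emptyset)$.

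A *derivation* of $I$ is a linear order on $I$ together with, for each $x\in I$, a rule $x\leftarrow B$ such that $I$ satisfies $B$ and all of $var(B)$ precedes $x$. If $I$ is closed under $\Pi$, then $Cn(\Pi^I,\emptyset)\subseteq I$. This gives the standard characterization (cf. [3]):

> $I$ is an answer set if and only if it is closed under $\Pi$ and has a derivation.

### 2.2 Representation with Auxiliary Variables

Let $X=\{x_1,\dots,x_n\}$ be the *visible* variables, and identify subsets of $X$ with strings of length $n$. The other variables of a program are *auxiliary*. A program *accepts* $y\subseteq X$ if it has an answer set $I$ with $I\cap X=y$. It *represents* a formula over $X$ if it accepts exactly the models of that formula.

Formulas are built from $\wedge,\vee,\neg$, and their *size* is the number of connectives.

**Proposition 2.1** (after Tseitin [19]). *A formula $\phi$ of size $t$ over $X$ is represented by a canonical program with $t$ auxiliary variables and at most $n+2t+1$ rules.*

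*Proof.* Take the rules $x\leftarrow not\ not\ x$ for $x\in X$. Put $z_x=x$, and give each compound subformula $g$ a new variable $z_g$. For $g=h\wedge h'$, add $z_g\leftarrow z_h,z_{h'}$. For $g=h\vee h'$, add $z_g\leftarrow z_h$ and $z_g\leftarrow z_{h'}$. For $g=\neg h$, add $z_g\leftarrow not\ z_h$. Each subset of $X$ extends to exactly one answer set, which records the values of the subformulas. Finally add $\bot\leftarrow not\ z_\phi$. ∎

**Example 2.1.** Let $\phi$ be in negation normal form, with at least one binary connective. Use the program above, but write $not\ x$ directly for each leaf $\neg x$. Add $z_g\leftarrow z_\phi$ for every new variable $z_g$, and declare these variables visible. The result represents $\phi\wedge\bigwedge_g z_g$ in linear size with no auxiliary variable.

A *problem* is a set of strings, represented by one program or formula for each length $n$. Write $\mathrm{CP}[a(n)]$ for canonical programs with at most $a(n)$ auxiliary variables.

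A problem *separates* a class $\mathcal C$ from a class $\mathcal C'$ if it has polynomial size representations in $\mathcal C$ but not in $\mathcal C'$. Two classes are *succinctly incomparable* if each is separated from the other. If only $\mathcal C$ is separated from $\mathcal C'$, then $\mathcal C$ is *strictly more succinct*.

### 2.3 Parity Systems

A *parity system* is a conjunction of equations $\bigoplus_{x\in T}x=b$, where $T\subseteq X$ and $b\in\{0,1\}$. Splitting $T$ in halves recursively gives the usual formula of size $O(|T|^2)$ for an equation with nonempty $T$.

## 3 Sparsification and Restrictions

### 3.1 Sparsifying Basic Programs

A basic program on $M$ variables with bodies of size $d$ can have on the order of $M^{d+1}$ rules. The next lemma replaces it by a short list of much smaller subprograms.

**Lemma 3.1** (Sparsification). *Let $P$ be a basic program on $M$ variables whose bodies have at most $d\ge1$ elements. Let $1\le s\le M$ be an integer, and put $\lambda=(2eM/s)^{d+1}$. There is a list of at most $\lambda^s$ subprograms of $P$, each with at most $2s\lambda$ rules, such that for every set of variables $G$, some $P'$ on the list satisfies*
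$$Cn(P',G)=Cn(P,G).$$

*Proof.* Given a linear order $\pi$ on the variables, assign weight $2^i$ to the $i$-th variable. The weight of a body is the sum of the weights of its variables, so distinct bodies have distinct weights. Let $R(\pi)$ contain, for each head occurring in $P$, the rule with the lightest body.

*The sets $R(\pi)$ suffice.* Given $G$, let $\pi$ list first $G$, then the rest of $Cn(P,G)$ in an order in which it can be derived, and then all other variables. Suppose that $x\in Cn(P,G)\setminus G$ has position $i$. Some body for $x$ consists of earlier variables and so has weight less than $2^i$. The lightest body for $x$ then also has weight less than $2^i$, so it too consists of earlier variables. By induction, $Cn(R(\pi),G)=Cn(P,G)$. It is therefore enough to find a list such that every $R(\pi)$ is contained in one of its members.

*The sets $R(\pi)$ have few small subsets.* Let $\mathcal S$ be the family of all sets of at most $s$ rules that are contained in some $R(\pi)$. We claim that a member of $\mathcal S$ is determined by its set of heads and the multiset union of its bodies.

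Suppose that $T,T'\in\mathcal S$ agree in both respects and that $T\subseteq R(\pi)$. Their bodies have the same total $\pi$-weight. Both sets have one rule for each of their heads, and $T$ has the unique lightest one. Hence $T=T'$.

Counting head sets and multisets now gives
$$|\mathcal S|\le\Big(\frac{eM}{s}\Big)^{s}\binom{M+ds}{ds}\le\Big(\frac{eM}{s}\Big)^{s}\Big(\frac{2eM}{s}\Big)^{ds}\le\lambda^s .$$

*The list.* Let $\deg(T)$ be the number of members of $\mathcal S$ that contain $T$. For each $T\in\mathcal S$, put on the list the subprogram
$$P_T=\Big\{r\in P:\ \deg(T\cup\{r\})>\frac{\deg(T)}{2\lambda}\Big\}.$$
Members of $\mathcal S$ have at most $s$ rules, so $\sum_{r}\deg(T\cup\{r\})\le s\deg(T)$. Thus $|P_T|\le2s\lambda$. Note also that $T\subseteq P_T$.

Fix $\pi$. Start with $T=\emptyset$, and while $R(\pi)\setminus P_T$ is nonempty, add one of its rules to $T$. After $j\le s$ additions we have $T\in\mathcal S$ and
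$$1\le\deg(T)\le\lambda^s/(2\lambda)^j .$$
This is impossible for $j=s$. So the process stops earlier, with $R(\pi)\subseteq P_T$. ∎

The uniqueness claim is an instance of the fact that a vertex of a Minkowski sum decomposes in only one way. The last step is a fingerprint argument in the style of the container method [1, 9].

### 3.2 Two Facts on Restrictions

The *density* of a subset of a finite set is the fraction of elements that it contains. The first fact is a standard device from communication complexity [6].

**Lemma 3.2.** *Let $q\ge2$, and let $Z\subseteq\{1,\dots,q\}^N$ have density at least $2^{-\Delta}$. One can fix at most $2\Delta$ coordinates so that the set $Z'$ of members of $Z$ with these values has the following properties.*

1. *$Z'$ has density at least $2^{-\Delta}$ in the remaining product.*
2. *Any assignment to $t$ further coordinates is satisfied by at most a $q^{-t/2}$ fraction of $Z'$.*

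*Proof.* Take a largest set $F$ of coordinates having an assignment that is satisfied by at least a $q^{-|F|/2}$ fraction of $Z$, and fix that assignment. The empty set qualifies, so $F$ exists. Maximality gives (2). The new density is at least $q^{|F|/2}2^{-\Delta}$ and at most 1. This gives (1) and $|F|\le2\Delta$. ∎

The second fact is Håstad's switching lemma, in its decision tree form.

**Theorem 3.1** ([7]; see [13, Section 4.4]). *Let $\psi$ be a CNF with at most $\ell$ literals per clause. Leave each variable free independently with probability $p$, and give the others uniformly random values. For every positive integer $t$, the probability that the restricted function has decision tree depth at least $t$ is at most $(5p\ell)^t$.*

## 4 Simplification of Programs with Few Auxiliary Variables

Let $\ell,q,K$ be integers with
$$\ell\ge\ell_0,\qquad q\ge2,\qquad \ell^8\le K\le2^{\ell/4}.\tag{1}$$
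Here $\ell_0$ is an absolute constant, large enough for the numerical estimates below. Put
$$\delta=\frac K{\ell^8},\qquad \Delta=\frac{2K}{\ell^7},\qquad w=\Big\lceil\frac{\ell}{\log q}\Big\rceil,\qquad D=\ell^{\,8(w+3)} .$$

Fix $K$ disjoint *blocks* of $q$ visible variables each. A *transversal* is a set consisting of exactly one variable from each block. Call a canonical program *admissible* if it has at most $2^{\ell/4}$ rules, has at most $\delta$ auxiliary variables, and accepts at least a $2^{-\delta}$ fraction of the transversals.

In Sections 4.1–4.3, $\Pi$ is a fixed admissible program.

### 4.1 Shortening the Positive Bodies

To use the true variable of a block positively, a rule has to name it, and a named variable is rarely true. The next lemma turns this into a bound on positive bodies, apart from a small exceptional set $C$.

**Lemma 4.1.** *There are*

- *a set $J$ of auxiliary variables,*
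- *at most $4\delta$ blocks, called frozen, with one chosen variable in each,*
- *a linear order on the set $C$ consisting of $J$ and the chosen variables, and*
- *a set $Z$ of density at least $2^{-\Delta}$ among the transversals that contain the chosen variables,*

*such that for every $y\in Z$, the set $y\cup J$ is an answer set with a derivation of the following kind. It lists $C$ in the given order, and each of its rules has fewer than $w$ positive body variables outside $C$.*

*Proof.* There are at most $2^\delta$ sets of auxiliary variables. So for some $J$, the transversals $y$ such that $y\cup J$ is an answer set have density at least $2^{-2\delta}$. Apply Lemma 3.2 to this set. It fixes at most $4\delta$ blocks, which we call frozen.

Consider a rule with at least $w$ positive body variables in unfrozen blocks. If two of them share a block, its body is never satisfied. Otherwise its body is satisfied for at most a $q^{-w/2}\le2^{-\ell/2}$ fraction of the remaining $y$. Discard every $y$ for which $y\cup J$ satisfies the body of such a rule. There are at most $2^{\ell/4}$ rules, so at least half of the $y$ survive.

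Choose a derivation for each survivor. Since $|C|\le5\delta\le K$, there are at most $K^{5\delta}\le2^{5\delta\ell/4}$ orders on $C$. Let $Z$ consist of the survivors whose derivations induce the most frequent order. The density bound follows from
$$2\delta+1+5\delta\ell/4\le2\delta\ell=\Delta.\qquad ∎$$

From now on, $J$, $C$, $Z$ and these derivations are fixed.

### 4.2 Making Closure Automatic

A *cube* is a set of transversals obtained by allowing one or two variables in each block. The blocks with two allowed variables are its *coordinates*, and we regard them as Boolean variables. As $y$ ranges over a cube, the truth value in $y\cup J$ of each variable of $\Pi$ is either a constant or a literal in one coordinate.

Call a rule *simple* on a cube $\Gamma$ if:

- its head is a variable;
- it has fewer than $w$ positive body variables outside $C$; and
- on $\Gamma$, the condition "$y\cup J$ satisfies both its body and its head" is always true or is equivalent to a single literal.

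**Lemma 4.2.** *There is a cube $\Gamma$ whose members contain the chosen variables, and a set $Y\subseteq\Gamma\cap Z$ with $|Y|\ge2^{K/(5\ell^4)}$, such that:*

1. *$y\cup J$ is closed under $\Pi$ for every $y\in\Gamma$;*
2. *for every $y\in Y$, the derivation of $y\cup J$ uses only rules that are simple on $\Gamma$.*

*Proof.* **Passing to a cube.** Choose two distinct variables at random in each unfrozen block. A uniform point of the resulting cube is a uniform transversal containing the chosen variables. So $Z$ has density at least $2^{-\Delta}$ in some such cube.

Apply Lemma 3.2 inside that cube, with alphabet size 2. We obtain a cube $\Gamma_0$ with at least $K-4\delta-2\Delta\ge K/2$ coordinates. The set $Z\cap\Gamma_0$ has density at least $2^{-\Delta}$ in $\Gamma_0$, and any assignment to $\ell$ coordinates holds for at most a $2^{-\ell/2}$ fraction of it.

**A narrow CNF that implies closure.** On $\Gamma_0$, each body is either unsatisfiable or a conjunction of literals in distinct coordinates. Ignore the rules of the first kind. Call a remaining rule *wide* if its conjunction has at least $\ell$ literals. Form a CNF $\psi$ as follows.

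- For each wide rule, select $\ell$ of these literals and take the clause saying that they are not all true.
- For each other rule, take the clause saying that its body implies its head.

Every clause has at most $\ell$ literals. If $y\in\Gamma_0$ satisfies $\psi$, then $y\cup J$ is closed under $\Pi$.

Let $Z_0$ be the set of members of $Z\cap\Gamma_0$ that satisfy $\psi$. Clauses of the second kind hold throughout $Z\cap\Gamma_0$. Those of the first kind together exclude at most a $2^{\ell/4}2^{-\ell/2}\le1/2$ fraction. So $Z_0$ has density at least $2^{-\Delta-1}$ in $\Gamma_0$.

The derivation for $y\in Z_0$ has at most $K+\delta\le2K$ rules, and none of them is wide. Define the *support* of such a rule as the set of coordinates on which its body or head depends. Each support has at most $\ell$ elements.

**A random restriction.** Choose $y\in Z_0$ uniformly. Independently, let $S$ contain each coordinate with probability $p=\ell^{-4}$. Let $Q_1(y)$ be the union of the sets $S\cap U$, taken over the supports $U$ in the derivation for $y$ with $|S\cap U|\ge2$. Consider three events.

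(a) $|S|\ge K/(4\ell^4)$. By Chebyshev's inequality, this fails with probability at most $1/8$.

(b) $|Q_1(y)|\le8K/\ell^6$. Counting ordered pairs within each support gives $\mathbb E|Q_1(y)|\le2K\ell^2p^2=2K/\ell^6$. So this fails with probability at most $1/4$.

(c) After the coordinates outside $S$ are set according to $y$, the function $\psi$ has a decision tree of depth at most $\Delta+4$. For $y$ uniform in $\Gamma_0$, Theorem 3.1 bounds the failure probability by $2^{-\Delta-4}$, because $5p\ell\le1/2$. For $y$ uniform in $Z_0$, it is therefore at most $1/8$.

Hence we can fix an $S$ satisfying (a) such that (b) and (c) hold for at least half of $Z_0$. For each such $y$, let $Q(y)$ consist of $Q_1(y)$ and the coordinates that the tree queries on $y$. Then $|Q(y)|\le9K/\ell^6$. The number of possible sets $Q(y)$ is at most
$$(K+1)^{9K/\ell^6}\le2^{3K/\ell^5}.$$
Let $Q$ be the most frequent one. The points $y$ with $Q(y)=Q$ have density at least $2^{-\Delta-2-3K/\ell^5}$ in $\Gamma_0$.

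Partition $\Gamma_0$ into cubes with coordinate set $S\setminus Q$. In one of them, $\Gamma$, these points have at least the same density. Let $Y$ be the set of these points in $\Gamma$. Then
$$\log|Y|\ge\frac K{4\ell^4}-\frac{9K}{\ell^6}-\Delta-2-\frac{3K}{\ell^5}\ge\frac K{5\ell^4}.$$

Take any $y\in Y$. Every point of $\Gamma$ agrees with $y$ outside $S$ and on all coordinates queried by the tree on $y$. So $\psi$ holds throughout $\Gamma$, which proves (1). Since $Q\supseteq Q_1(y)$, each support in the derivation for $y$ meets $S\setminus Q$ in at most one coordinate. Together with Lemma 4.1, this proves (2). ∎

### 4.3 Passing to a Basic Program

We define a basic program $P$ over the following new variables.

- There is one *goal* variable for each block and one for each element of $J$. Write $\bar v$ for the goal of the block containing $v$, or for the goal of $v$ itself if $v\in J$.
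- There are two *input* variables for each coordinate of $\Gamma$, one for each of its literals. For $y\in\Gamma$, let $G(y)$ be the set of inputs whose literals are true at $y$.

These are at most $4K$ variables. Add unused ones to make the total exactly $4K$.

Each rule $v\leftarrow B$ of $\Pi$ that is simple on $\Gamma$ contributes a rule to $P$. Its head is $\bar v$, and its body consists of:

1. $\bar u$ for each $u\in var(B)\setminus C$;
2. $\bar u$ for the last element $u$ of $var(B)\cap C$, if there is one;
3. $\bar u$ for the immediate predecessor $u$ of $v$ in $C$, if $v\in C$ and $v$ is not first;
4. the input for the single literal of the simple rule, if there is one.

Each body has at most $w+2$ elements. Items 2 and 3 let a single goal stand for an entire initial segment of $C$.

**Lemma 4.3.** *If $y\in Y$, then $Cn(P,G(y))$ contains every goal. Conversely, if $y\in\Gamma$ and $Cn(P,G(y))$ contains every goal, then $\Pi$ accepts $y$.*

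*Proof.* Put $I=y\cup J$. The map $v\mapsto\bar v$ is a bijection from $I$ onto the goals.

Let $y\in Y$. Each rule $v\leftarrow B$ in the derivation of $I$ is simple, so it contributes a rule to $P$. The variables $u$ in items 1–3 precede $v$ in the derivation. For item 3, this holds because the derivation respects the order on $C$. The input in item 4 lies in $G(y)$. Induction along the derivation yields every goal.

For the converse, we show by induction along the computation of $Cn(P,G(y))$ that whenever $\bar v$ is derived, with $v\in I$, the following hold:

- $v\in Cn(\Pi^I,\emptyset)$;
- if $v\in C$, then all earlier elements of $C$ also lie in $Cn(\Pi^I,\emptyset)$.

Consider the simple rule that contributed the step deriving $\bar v$. By item 4, $I$ satisfies its body and its head. So its head is $v$, its positive body lies in $I$, and it appears in the reduct $\Pi^I$. By items 1 and 2 and the induction hypothesis, its whole positive body lies in $Cn(\Pi^I,\emptyset)$. This gives the first assertion. Item 3 and the induction hypothesis give the second.

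If every goal is derived, then $I\subseteq Cn(\Pi^I,\emptyset)$. By Lemma 4.2(1), $I$ is closed under $\Pi$, so it is an answer set. ∎

### 4.4 The Main Results

**Lemma 4.4** (Main Lemma). *Under (1), there is a family $\mathcal W$ of at most $2^{KqD}$ sets of transversals, each of size at least $2^{K/\ell^5}$, such that every admissible program accepts all members of some $W\in\mathcal W$.*

*Proof.* Let $\Pi$ be admissible, and construct $\Gamma$, $Y$ and $P$ as above. Apply Lemma 3.1 with $M=4K$, $d=w+2$ and $s=\lceil K/\ell^7\rceil$. Then
$$\lambda\le(8e\ell^7)^{w+3}\le D .$$
Since $w\le\ell$, we have $\log D\le\ell^2$. So the list has at most $D^s\le2^{2K/\ell^5}$ members.

By Lemmas 3.1 and 4.3, for each $y\in Y$ some member of the list derives every goal from $G(y)$. Let $P'$ be the member that does so for the most $y\in Y$, and put
$$W=\{y\in\Gamma:\ Cn(P',G(y))\text{ contains every goal}\}.$$
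Then
$$\log|W|\ge\frac K{5\ell^4}-\frac{2K}{\ell^5}\ge\frac K{\ell^5}.$$
As $P'\subseteq P$, Lemma 4.3 shows that $\Pi$ accepts all of $W$.

Let $\mathcal W$ be the family of all sets obtained in this way. Number the goals belonging to $J$ as $1,\dots,|J|$. Then $W$ is determined by $\Gamma$, $|J|$ and $P'$, with no further reference to $\Pi$.

There are at most $2^{Kq}$ cubes and at most $2^\ell$ values of $|J|$. The number of possible rules for $P'$ is at most $(4K+1)^{w+3}<2^{\ell^2}$, and $P'$ has at most $2sD$ rules. Therefore
$$\log|\mathcal W|\le Kq+\ell+2sD\ell^2\le KqD.\qquad ∎$$

**Lemma 4.5.** *Assume (1) and $K\ge8qD\ell^{13}$. There is a parity system on the $Kq$ variables of the blocks, with a formula of size $O(Kq^4D^2\ell^{18})$, that is not represented by any canonical program with at most $2^{\ell/4}$ rules and at most $\delta$ auxiliary variables.*

*Proof.* Put $r=\lfloor\delta\rfloor\ge K/(2\ell^8)$ and $\rho=4qD\ell^{13}/K\le1/2$. Choose independent random sets $T_1,\dots,T_r$, each containing each of the $Kq$ variables independently with probability $\rho$.

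Fix $W\in\mathcal W$ and view it as a subset of $\mathbb F_2^{Kq}$. The differences of its members span a space of dimension $k\ge K/\ell^5$. The parity over $T_j$ is constant on $W$ only if the characteristic vector of $T_j$ is orthogonal to this space. That condition determines $k$ entries of the vector from the others, so it has probability at most $(1-\rho)^k$. This is Odlyzko's argument [12].

Thus all $r$ parities are constant on $W$ with probability at most
$$e^{-\rho kr}\le e^{-2KqD}.$$
By the union bound, with probability greater than $3/4$ this happens for no $W\in\mathcal W$.

Each $|T_j|$ is binomial with mean $g=4q^2D\ell^{13}$, so $\mathbb E|T_j|^2\le2g^2$. With probability at least $1/2$,
$$\sum_j|T_j|^2\le4rg^2=O(Kq^4D^2\ell^{18}).$$

Fix sets with both properties. As right-hand sides, take the vector of $r$ parities that occurs most often among the transversals. Drop any equations with empty $T_j$, which hold trivially. The resulting system has a formula of the stated size. At least a $2^{-r}\ge2^{-\delta}$ fraction of the transversals satisfy it.

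A program representing the system within the stated bounds would be admissible. By Lemma 4.4, all members of some $W\in\mathcal W$ would then be solutions. Every parity would be constant on $W$, contrary to the choice of the $T_j$. ∎

**Theorem 4.1** (Main Theorem). *There is a constant $c$ with the following property. For all integers $m\ge n\ge4$, there is a parity system over $x_1,\dots,x_n$, with a formula of size at most $n$, such that every canonical program with at most $m$ rules representing it has at least*
$$\left\lfloor n\big/2^{c\sqrt{\log m\,\log\log m}}\right\rfloor$$
*auxiliary variables.*

*Proof.* Put
$$\theta=\sqrt{\log m\,\log\log m},\qquad \ell=\lceil4\log m\rceil,\qquad q=2^{\lceil\theta\rceil}.$$
Then $w=O(\log m/\theta)$, so $\log D=8(w+3)\log\ell=O(\theta)$. Thus $q$, $D$ and $\ell$ are all $2^{O(\theta)}$.

Hence there is an absolute constant $c_1\ge1$ such that:

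- $Kq$ and the formula size in Lemma 4.5 are at most $K2^{c_1\theta}$;
- $8qD\ell^{13}\le2^{c_1\theta}$.

Choose $c\ge3c_1$ with $c^2\ge\ell_0$.

If $n<2^{c\theta}$, the claimed bound is zero and the system $x_1=1$ will do. Otherwise $\log m\ge c\theta$, which gives $\log m\ge c^2$ and hence $\ell\ge\ell_0$. Put $K=\lfloor n2^{-c_1\theta}\rfloor$. Then
$$\ell^8\le8qD\ell^{13}\le K\le m\le2^{\ell/4},$$
so Lemma 4.5 applies. The blocks fit among $x_1,\dots,x_n$, and the formula has size at most $n$. Every program for it with at most $m$ rules has more than $K/\ell^8\ge n2^{-c\theta}$ auxiliary variables. ∎

**Corollary 4.1.** *There is a problem with linear size formulas such that every polynomial size sequence of canonical programs for it has at least*
$$n\big/2^{O(\sqrt{\log n}\,\log\log n)}=n^{1-o(1)}$$
*auxiliary variables for all sufficiently large $n$. For the same problem, $n$ auxiliary variables and $O(n)$ rules suffice.*

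*Proof.* Take $m=\lceil n^{\log\log n}\rceil$ in Theorem 4.1. The upper bound is Proposition 2.1. ∎

**Corollary 4.2.** *For every fixed $0<\varepsilon<1$, there is a problem with linear size formulas whose programs in $\mathrm{CP}[n^{1-\varepsilon}]$ have $n^{\Omega(\varepsilon^2\log n/\log\log n)}$ rules.*

*Proof.* Take $m=\lfloor n^{\gamma\varepsilon^2\log n/\log\log n}\rfloor$ with $\gamma=1/(8c^2)$. For large $n$ we have $\log\log m\le2\log\log n$, so $c\sqrt{\log m\log\log m}\le(\varepsilon/2)\log n$. A program with at most $m$ rules therefore needs at least $\lfloor n^{1-\varepsilon/2}\rfloor>n^{1-\varepsilon}$ auxiliary variables. ∎

**Corollary 4.3.** *If $\mathsf P\nsubseteq\mathsf{NC^1/poly}$, then $\mathrm{CP}[n^{1-\varepsilon}]$ and PF are succinctly incomparable for every fixed $0<\varepsilon<1$.*

*Proof.* Corollary 4.2 gives one separation. The theorem of Lifschitz and Razborov [10] gives the other. ∎

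## 5 Discussion and Further Results

### 5.1 Auxiliary Variables as a Resource

The number of auxiliary variables induces a strict hierarchy.

**Theorem 5.1.** *For $0\le\alpha<\beta\le1$, the class $\mathrm{CP}[n^\beta]$ is strictly more succinct than $\mathrm{CP}[n^\alpha]$.*

*Proof.* The first class contains the second, so we need only a separating problem. Choose $0<\varepsilon<1$ with $\beta(1-\varepsilon)>\alpha$. Place the problem of Corollary 4.2 on the first $\lfloor n^\beta\rfloor$ variables, and require the others to be false. By Proposition 2.1, this problem has polynomial size programs in $\mathrm{CP}[n^\beta]$.

A variable $x$ that is false in all answer sets can be removed without increasing the size. Delete the rules with $x$ or $not\ not\ x$ in the body, erase $not\ x$ from the other bodies, and replace the head $x$ by $\bot$. So polynomial size programs in $\mathrm{CP}[n^\alpha]$ would contradict Corollary 4.2. ∎

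The lower bound also applies to the elimination of cardinality constraints [18].

**Theorem 5.2.** *There are programs on $n$ variables, consisting of one choice rule and $O(n)$ integrity constraints with one cardinality constraint each, whose polynomial size translations into CP need $n^{1-o(1)}$ auxiliary variables.*

*Proof.* Take the parity systems of Corollary 4.1, and encode each equation as Shen and Zhao encode PARITY in [16, Section 5.1]. The choice rule generates all subsets of $X$. For each equation on a set $T$ and each $0\le j\le|T|$ of the wrong parity, add the constraint $\bot\leftarrow j\le T\le j$. The sizes of the sets $T$ sum to $O(n)$. Now apply Corollary 4.1. ∎

The construction in Proposition 2.1 also works for circuits of fan-in two. So a superlinear lower bound on the number of auxiliary variables for an explicit problem would imply a superlinear lower bound on its circuit size.

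### 5.2 Sparsifying Canonical Programs

Together with [8], Lemma 3.1 yields a sparsification theorem for answer sets.

**Theorem 5.3.** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $\kappa$ such that the following holds for all sufficiently large $n$. Let $\Pi$ be a canonical program on $n$ variables whose bodies have at most $d$ elements. Then the family of its answer sets is the union of those of at most $2^{\varepsilon n}$ canonical programs on the same variables, each with at most $\kappa n$ rules.*

*Proof.* Closure under $\Pi$ is expressed by a $(d+1)$-CNF. By the sparsification lemma of [8], this CNF is equivalent to a disjunction of at most $2^{\varepsilon n/2}$ CNFs $\chi$, each with $O_{d,\varepsilon}(n)$ clauses.

Treat the elements $not\ x$ and $not\ not\ x$ as new variables. The rules of $\Pi$ with a variable as head then form a basic program on $3n$ variables. Apply Lemma 3.1 with $s=\lceil\gamma n\rceil$ for a sufficiently small $\gamma=\gamma(d,\varepsilon)$. This gives at most $2^{\varepsilon n/2}$ subprograms $P'$, each with $O_{d,\varepsilon}(n)$ rules.

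For each pair $(\chi,P')$, form a canonical program. Write the clauses of $\chi$ as rules with head $\bot$. Take each rule $x\leftarrow B$ of $P'$ and add $not\ not\ x$ to its body. The answer sets of this program are the models of $\chi$ that have a derivation by rules of $P'$. All of them are answer sets of $\Pi$.

Conversely, an answer set $I$ of $\Pi$ satisfies some $\chi$. Lemma 3.1, with $G$ the set of negated elements satisfied by $I$, provides a $P'$ that derives $I$. ∎

### 5.3 Relation to the PARITY Argument

The exponential bound stated in [16] rests on its Proposition 4.2 (in the arXiv numbering). That proposition says that every *standard* PARITY program is equivalent to its completion. A program is standard if $not\ not\ x\notin B$ for each rule $x\leftarrow B$ in which $B\cup\{x\}$ determines the entire assignment. The proposition fails as stated, which is why we have not relied on that bound.

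Take four variables. For each odd set $I$ and each $x\in I$, include the rule
$$x\leftarrow\{not\ not\ u:u\in I\setminus\{x\}\}\cup\{not\ u:u\notin I\}.$$
Add $x_1\leftarrow x_2,\ not\ not\ x_1$, and add $x_i\leftarrow x_1,\ not\ not\ x_i$ for $i=2,3,4$.

This program is standard, and every odd set is an answer set. An even set other than $\{x_1,\dots,x_4\}$ is not closed, and the full set has no derivation. So the program represents PARITY. Yet the full set satisfies the completion, because the four added rules support its elements.

This example concerns the proof in [16]. We make no claim about the proof in [17].

## 6 Conclusions

Translating formulas of size $n$ into canonical programs of polynomial size requires $n^{1-o(1)}$ auxiliary variables in the worst case, and $n$ suffice. Loops can replace all auxiliary variables for particular formulas, but in the worst case they improve on Tseitin's translation by at most a factor $n^{o(1)}$. Under the assumption of Lifschitz and Razborov, the two formalisms therefore remain succinctly incomparable when programs are given $n^{1-\varepsilon}$ new variables.

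Three questions remain open. Can the factor $n^{o(1)}$ be made polylogarithmic? Does the bound hold for an explicit parity system? Does it hold for target programs with disjunction or cardinality constraints? For the last question, the obstacle is Lemma 4.1: such programs can refer to the true variable of a block without naming it.
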